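\documentclass[final,3p,times]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\br}{\operatorname{br}}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\begin{document}
\begin{frontmatter}
\title{The Noise Threshold for Locating a Moving Target on Graphs of Bounded Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A target walks on a finite graph and makes at most $k$ steps between
consecutive tests. A test asks whether the target is in a chosen vertex
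set, and each answer is wrong independently with probability $0<p<1/2$.
The trajectory is arbitrary but does not depend on the search. The
searcher may randomize, decides when to stop, and must then name a set
that contains the target with probability at least $1-\delta$. We ask when
the size of this set can be bounded independently of the size of the graph.

To every class $\cC$ of graphs of bounded maximum degree we attach a
branching number $\br(\cC)$, defined by a flow condition. Our main result
is that bounded accuracy is achievable for every $\delta>0$ if
$p<p_c=1/(1+\br(\cC)^k)$, and for no $\delta<1$ if $p>p_c$. The case
$p=p_c$ is left open. Below the threshold, the answers are needed only to
decide when to stop, and the expected number of tests is polynomial. For
$k=1$ the threshold is $1/2$ for grids and for bounded-degree graphs
excluding a fixed minor, $\sqrt2-1$ for products of two binary trees, and
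$1/\Delta$ for the class of all graphs of maximum degree at most
$\Delta\geq3$. The proof rests on a duality between flows that spread
exponentially and small systems of hubs that meet every walk.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Search theory has long studied two obstacles to finding an object by
subset tests. The answers may be unreliable, as in the problems of
R\'enyi and Ulam surveyed by Pelc \cite{Pelc}, and the object may move, as
in the work of Koopman \cite{Koopman}. Aydinian, Cicalese, Deppe, and
V.~Lebedev \cite{ACDL} gave the second obstacle a combinatorial form, in
which the target walks on a graph between tests, and treated paths, cycles,
and trees. A.~Lebedev and Deppe \cite{LD} considered faster targets and
non-adaptive tests. Recently, A.~Lebedev, V.~Lebedev, and Deppe \cite{LLD}
proved that on every finite rectangular grid the target can be confined to
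eight positions. Thus the accuracy does not deteriorate as the grid grows.
Their strategy stops at a moment determined by the answers.

All of these graph results assume correct answers. The motivation in
\cite{LLD} is the localization of a mobile user in a wireless system, and
its authors name measurement noise among the effects their model omits.
For a stationary target, noise can be overcome by repeating tests. A moving
target gains time from every repetition. We therefore ask on which graphs,
and up to which noise level, accuracy independent of the size of the graph
remains possible.

We let each answer be wrong independently with probability $0<p<1/2$. The
target makes at most $k$ steps between tests and follows an arbitrary
trajectory that does not depend on the search. The searcher may randomize
and chooses when to stop. A class of graphs is \emph{$p$-localizable} if,
for every $\delta>0$, a set of bounded size containing the target with
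probability at least $1-\delta$ can be found on all graphs of the class.
Bounded maximum degree is necessary for this. For every class $\cC$ of
bounded degree, our main result identifies the exact threshold
\[
 \boxed{p_c=\frac1{1+\br(\cC)^k}}.
\]
The class is $p$-localizable if $p<p_c$. If $p>p_c$, then no bounded
accuracy guarantees any fixed positive probability of success. The
\emph{branching number} $\br(\cC)$ measures how fast a target can spread
out from each vertex of some set while remaining able to return to that
set. It is at most the exponential growth rate of balls and can be much
smaller. We compute the following values, where $\Delta\geq3$.

\begin{center}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lccc@{}}
\toprule
Class & Growth rate & Branching number & $p_c$ for $k=1$\\
\midrule
Grids, cylinders, and tori of fixed dimension & $1$ & $1$ & $1/2$\\
Planar graphs of maximum degree at most $\Delta$ & $\Delta-1$ & $1$ & $1/2$\\
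Cartesian products of two complete binary trees & $2$ & $\sqrt2$ & $\sqrt2-1$\\
Cube-connected cycles & $(1+\sqrt5)/2$ & $(1+\sqrt5)/2$ & $(3-\sqrt5)/2$\\
All graphs of maximum degree at most $\Delta$ & $\Delta-1$ & $\Delta-1$ & $1/\Delta$\\
\bottomrule
\end{tabular}
\end{center}

The value $1/2$ holds for every bounded-degree class excluding a fixed
minor, at every speed. On the rectangles and cylinders of \cite{LLD}, the
optimal universal accuracy has order $\log^2(1/\delta)$ for fixed $p$ and
$k$. For all rows of the table except the second and third, we show that
the threshold is unchanged when the target observes the search and reacts
to it.

Noisy search for a moving target has been studied by Kaspi, Shayevitz, and
Javidi \cite{KSJ} and by Zhou and Hero \cite{ZH}. There the target has
constant or piecewise constant velocity in a continuous domain, and the
limits are expressed through mutual information. Our threshold is not
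governed by Shannon capacity. On a cubic graph the target can generate a
full bit per step, while an answer carries less than one bit, yet every
$p<1/3$ is tolerated. The searcher achieves this by waiting for an
unusually informative run of answers. The relevant channel parameter is
therefore the likelihood ratio $(1-p)/p$, whose logarithm is a special case
of the postselected capacity of Ji, Regula, and Wilde \cite{JRW}. Our main
task is to find the matching graph parameter and a strategy that attains it.

Several ingredients have familiar antecedents. The flow condition is
modeled on Lyons' branching number of an infinite tree \cite{Lyons}. The
dual objects resemble $2$-hop labels \cite{CHKZ} and the weak reachability
sets of Kierstead and Yang \cite{KY}. We count record times as in Pliss's
lemma \cite{Pliss}, and our strategies end with a confirmation phase in the
manner of Yamamoto and Itoh \cite{YI}.

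Section~\ref{sec:model} gives the definitions, and
Section~\ref{sec:converse} proves impossibility above the threshold.
Section~\ref{sec:hubs} constructs hubs and forecasts, from which
Section~\ref{sec:main} derives the strategy and the main theorem.
Section~\ref{sec:classes} evaluates the threshold for specific classes.
Section~\ref{sec:variants} treats reacting targets and the role of the
stopping rule, and Section~\ref{sec:conclusion} lists open problems.

\section{Model and Definitions}\label{sec:model}

Graphs are finite, simple, undirected, and nonempty, and classes of graphs
are nonempty. For a graph $G$ we write $V$ for its vertex set, $n=|V|$, and
$B(x,r)$ for the set of vertices within distance $r$ of $x$. A \emph{walk}
is a sequence of vertices in which consecutive entries are equal or
adjacent. If the maximum degree is at most $\Delta$, then
$|B(x,r)|\leq(\Delta+1)^r$. We always take $\Delta\geq1$.

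Fix an integer speed $k\geq1$ and a noise level $0<p<1/2$, and put
\[
 \rho=\frac{1-p}{p},\qquad \sigma=\rho^{1/k}.
\]
The \emph{trajectory} of the target is an infinite walk $v_0,v_1,\ldots$.
At time $ki$, for $i=1,2,\ldots$, the searcher tests a set
$T_i\subseteq V$. The answer is $\mathbf 1_{\{v_{ki}\in T_i\}}$, flipped
with probability $p$ independently of everything else. A strategy chooses
each test from the earlier answers and its own random choices. After some
answer, say the $\tau$th, it stops and outputs a set $D\subseteq V$.

\begin{definition}[Success and optimal accuracy]
Let $0<\delta<1$. A strategy is \emph{$(s,\delta)$-successful} on $G$ if
always $|D|\leq s$ and, for every trajectory, it stops with probability one
and $\PP(v_{k\tau}\in D)\geq1-\delta$. The least such $s$ is denoted by
$s^*_{p,\delta}(G)$, and
\[
 s^*_{p,\delta}(\cC)=\sup_{G\in\cC}s^*_{p,\delta}(G).
\]
The class $\cC$ is \emph{$p$-localizable} if $s^*_{p,\delta}(\cC)<\infty$
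for every $0<\delta<1$.
\end{definition}

\begin{remark}[Relation to the noiseless model]
As in \cite{LLD}, the number of tests is unrestricted and accuracy is
measured at the last answer. Allowing one more movement would multiply the
accuracy by at most $(\Delta+1)^k$ and leave all thresholds unchanged. The
criterion of \cite{LLD}, however, allows no error at all, so our results do
not imply its bound eight. With correct answers, a randomized searcher
could simply test random single vertices until one contains the target.
For fixed $p>0$ and large $n$, almost all positive answers to such tests
are false.
\end{remark}

\begin{definition}[Refuges and the branching number]\label{def:refuge}
Let $\beta\geq1$ and let $r$ be a positive integer. A nonempty set
$Y\subseteq V$ is a \emph{$(\beta,r)$-refuge} if for every $y\in Y$ there is
a finitely supported probability distribution on walks $Z_0,\ldots,Z_N$,
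of possibly varying length $N\geq r$, with $Z_0=y$, $Z_N\in Y$, and
\begin{equation}\label{eq:spread}
 \PP(N\geq t,\ Z_t=z)\leq\beta^{-t}\qquad(t\geq1,\ z\in V).
\end{equation}
We call such a walk an \emph{excursion} from $y$. The \emph{branching
number} $\br(\cC)$ is the supremum of those $\beta$ such that, for every
$r$, some graph in $\cC$ has a $(\beta,r)$-refuge.
\end{definition}

A refuge remains a refuge when $\beta$ is decreased, and every nonempty set
is a $(1,r)$-refuge. For a class of bounded degree, let $b(r)$ be the
largest size of a ball of radius $r$ in its graphs. This function is
submultiplicative, so the \emph{growth rate}
$\gr(\cC)=\lim_{r\to\infty}b(r)^{1/r}$ exists. Taking $t=r$ in
\eqref{eq:spread} gives $|B(y,r)|\geq\beta^r$. Hence
\begin{equation}\label{eq:br-gr}
 1\leq\br(\cC)\leq\gr(\cC).
\end{equation}
Note that $p<1/(1+\br(\cC)^k)$ is equivalent to $\sigma>\br(\cC)$.

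\section{Impossibility Above the Threshold}\label{sec:converse}

\subsection{The effect of recent answers}

For lower bounds we use a random trajectory $(X_u)$. It starts at some time
$u_0\leq0$ and is generated independently of the noise and of the
searcher's random choices. Let $\cF_u$ denote its history up to time $u$.
If a strategy succeeds with probability at most $\varepsilon$ against a
random trajectory, then it does so against some fixed trajectory.

\begin{lemma}\label{lem:bayes}
Let $t$ be the time of a test, and let $\PP^*$ denote probability
conditioned on the searcher's random choices and on all answers up to time
$t$. Let $u_0\leq u\leq t$ and $e=\lceil(t-u)/k\rceil$. If an event $E$
concerning the random trajectory satisfies
$c_1\leq\PP(E\mid\cF_u)\leq c_2$ almost surely, then
\[
 \rho^{-e}c_1\leq\PP^*(E)\leq\rho^{e}c_2 .
\]
Moreover, $\rho^e\leq\rho\,\sigma^{t-u}$.
\end{lemma}

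\begin{proof}
Fixing the random choices and the answers fixes the tests. The likelihood
of the answers is then proportional to a product $\Lambda_t$ with one factor
per test. The factor is $\rho$ if the answer agrees with the trajectory,
and $1$ otherwise. Let $\Lambda_u$ be the product over the tests made up to
time $u$. It is determined by $\cF_u$, and
$\Lambda_u\leq\Lambda_t\leq\rho^e\Lambda_u$. Therefore
$\PP^*(E)=\EE[\Lambda_t\mathbf 1_E]/\EE[\Lambda_t]$ is within a factor
$\rho^e$ of $\EE[\Lambda_u\PP(E\mid\cF_u)]/\EE[\Lambda_u]$, which lies in
$[c_1,c_2]$. The last assertion follows from $e\leq1+(t-u)/k$.
\end{proof}

\subsection{Hiding in a refuge}

\begin{proposition}\label{prop:converse}
Let $\cC$ have maximum degree at most $\Delta$, and let $\sigma<\br(\cC)$.
For every $s\geq1$ and $\varepsilon>0$ there is a graph in $\cC$ on which
every strategy with outputs of size at most $s$ has success probability at
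most $\varepsilon$ for some trajectory.
\end{proposition}

\begin{proof}
Choose $\sigma<\beta<\br(\cC)$ and put $\theta=\sigma/\beta<1$. Choose first
$m\geq1$ and then $r$ so large that
\begin{equation}\label{eq:choice}
 \frac{\rho}{1-\theta}
 \Bigl(\theta^m+m\,\sigma^m(\Delta+1)^m\,\theta^r\Bigr)\leq\frac\varepsilon s .
\end{equation}
Take a graph in $\cC$ with a $(\beta,r)$-refuge $Y$. The target starts at
time $-m$ in $Y$ and performs one excursion after another, each drawn
afresh from its current vertex. We include in $\cF_u$ the starting times of
excursions up to time $u$.

For $a\geq1$, let $E(u,a,z)$ be the event that an excursion starts at time
$u$, has length at least $a$, and is at $z$ at time $u+a$. By
\eqref{eq:spread}, its probability given $\cF_u$ is at most $\beta^{-a}$.
At a test time $t\geq u$, Lemma~\ref{lem:bayes} therefore gives
\[
 \PP^*\bigl(E(u,a,z)\bigr)\leq\rho\,\sigma^{t-u}\beta^{-a}.
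\]
Suppose that $X_t=v$, and let $t-a$ be the last starting time not exceeding
$t$. If $a\geq m$, then $E(t-a,a,v)$ occurs. If $a<m$, then $t-a>-m$, so an
excursion of some length $a'\geq r$ ended at time $t-a$. In this case
$E(t-a-a',a',z)$ occurs for some $z\in B(v,m)$. Consequently,
\[
 \PP^*(X_t=v)\leq\rho\sum_{a\geq m}\theta^a
 +\rho(\Delta+1)^m\sum_{a=0}^{m-1}\sigma^a\sum_{a'\geq r}\theta^{a'}
 \leq\frac\varepsilon s
\]
by \eqref{eq:choice}. This holds for every vertex, every test time, and
every sequence of answers. Whenever the searcher stops, the output thus
contains the target with conditional probability at most $\varepsilon$.
\end{proof}

\begin{proposition}\label{prop:degree}
A class of unbounded maximum degree is not $p$-localizable.
\end{proposition}

\begin{proof}
Let $v$ have degree $d$. The target starts at $v$ at time $-k$ and makes one
decision every $k$ steps. From $v$, it moves to a uniformly random neighbor
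with probability $1/2$ and otherwise stays. From a neighbor, it returns
to $v$. Let $t$ be a test time and let $|D|\leq d/2$. Given $\cF_{t-2k}$, we
have $X_{t-k}=v$ with probability at least $1/2$, and hence $X_t\notin D$
with probability at least $1/8$. By Lemma~\ref{lem:bayes},
$s^*_{p,\delta}(G)>d/2$ whenever $\delta<1/(8\rho^2)$.
\end{proof}

\section{Reduction to Hubs and Forecasts}\label{sec:hubs}

A graph without a refuge may still let the target spread quickly for a long
time, for instance by descending a tree. We show that there are
nevertheless many moments at which its position belongs to a short list
computed from any one of its recent positions.

\subsection{From the absence of refuges to hubs}

\begin{definition}[Hub system]
Let $\gamma,K\geq1$. A \emph{$(\gamma,K)$-hub system} in $G$ consists of sets
$L_t(x)\subseteq V$, for $x\in V$ and $t\geq0$, with
$|L_t(x)|\leq K\gamma^t$, such that every walk $x_0,\ldots,x_a$ has an index
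$0\leq j\leq a$ with
\[
 x_j\in L_j(x_0)\cap L_{a-j}(x_a).
\]
\end{definition}

\begin{proposition}\label{prop:hubs}
Let $1\leq\beta<\gamma$. If $G$ has maximum degree at most $\Delta$ and no
$(\beta,r)$-refuge, then it has a $(\gamma,K)$-hub system with
$K=r(\Delta+1)^r/(1-\beta/\gamma)$.
\end{proposition}

\begin{proof}
It suffices to satisfy the condition for walks of length at most $H$, for
an arbitrary $H\geq r$. Indeed, $K$ does not depend on $H$, and for each $t$
there are only finitely many choices of $(L_t(x))_{x\in V}$. A diagonal
argument then gives one system for all lengths.

\smallskip
\noindent\textbf{Step 1: A small cut for some vertex of every set.}
Let $Y\subseteq V$ be nonempty. Since $Y$ is not a refuge, some $y\in Y$ has
no distribution as in Definition~\ref{def:refuge}. Form a network with
nodes $(z,t)\in V\times\{0,\ldots,H\}$ and arcs from $(z,t)$ to $(z',t+1)$
for $z'\in B(z,1)$. The source is $(y,0)$. Join every node $(z,t)$ with
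$z\in Y$ and $t\geq r$ to a new sink. Each node $(z,t)$ with $t\geq1$ has
capacity $\beta^{-t}$, and there are no other capacity constraints.

A flow of value one would decompose into paths and give a distribution
satisfying \eqref{eq:spread}. So the maximum flow is less than one. By the
max-flow min-cut theorem, there is a set
$S(y)\subseteq V\times\{1,\ldots,H\}$ with
\begin{equation}\label{eq:cut}
 \sum_{(z,t)\in S(y)}\beta^{-t}<1
\end{equation}
such that every walk $y=z_0,\ldots,z_a$ with $r\leq a\leq H$ and $z_a\in Y$
satisfies $(z_t,t)\in S(y)$ for some $1\leq t\leq a$.

Begin with $Y=V$, remove the vertex $y$ just found from $Y$, and repeat. The
graph itself is never changed. This defines $S(y)$ for all vertices,
together with an order of removal.

\smallskip
\noindent\textbf{Step 2: Chaining the cuts.}
Let $S^*(x)$ consist of all pairs $(z_q,t_1+\cdots+t_q)$, where $q\geq0$,
$z_0=x$, and $(z_i,t_i)\in S(z_{i-1})$ for $1\leq i\leq q$. In particular,
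$(x,0)\in S^*(x)$. All times in \eqref{eq:cut} are positive, so
$\sum_{(z,t)\in S(y)}\gamma^{-t}\leq\beta/\gamma$ for every $y$. Hence
\[
 \sum_{(z,t)\in S^*(x)}\gamma^{-t}\leq\sum_{q\geq0}(\beta/\gamma)^q
 =\frac1{1-\beta/\gamma}.
\]
Thus $S^*(x)$ has at most $\gamma^t/(1-\beta/\gamma)$ pairs with second
coordinate $t$. It follows that the set
\begin{equation}\label{eq:labels}
 L_t(x)=\bigcup_{e=0}^{r-1}\ \bigcup_{z:\,(z,t-e)\in S^*(x)}B(z,e)
\end{equation}
has at most $K\gamma^t$ elements.

\smallskip
\noindent\textbf{Step 3: Shortening a walk from both ends.}
Let $x_0,\ldots,x_a$ be a walk with $a\leq H$. We maintain indices
$i\leq j$, initially $0$ and $a$, such that
\[
 (x_i,i)\in S^*(x_0),\qquad (x_j,a-j)\in S^*(x_a).
\]
Suppose that $j-i\geq r$. If $x_i$ was removed no later than $x_j$, then
$x_j$ belonged to $Y$ when $S(x_i)$ was chosen. Thus
$(x_{i+t},t)\in S(x_i)$ for some $1\leq t\leq j-i$, and we replace $i$ by
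$i+t$. Otherwise the same argument, applied to the reversed walk, lets us
decrease $j$. The process ends with $j-i<r$. Taking $e=j-i$ in
\eqref{eq:labels} gives $x_j\in L_j(x_0)$, and taking $e=0$ gives
$x_j\in L_{a-j}(x_a)$.
\end{proof}

\subsection{From hubs to forecasts}

A hub can be listed from either end of a walk. The searcher, however, needs
to list the last vertex from the first, and many last vertices may share a
hub. We resolve this by weighting vertices according to how often they are
visited.

\begin{definition}[Forecast]
An \emph{$(\alpha,K',H)$-forecast} $F$ consists of sets $F_a(x)\subseteq V$,
for $x\in V$ and $0\leq a<H$, with $|F_a(x)|\leq K'\alpha^a$. For a walk
$x_1,\ldots,x_{2H}$, a time $u\in\{H+1,\ldots,2H\}$ is \emph{foreseen} by
$F$ if
\[
 x_u\in F_a(x_{u-a})\qquad\text{for all }0\leq a<H.
\]
\end{definition}

\begin{proposition}\label{prop:forecast}
Let $\alpha>\gamma\geq1$ and put $\lambda=\sqrt{\alpha/\gamma}$. There are
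$K',\eta>0$, depending only on $\Delta,\gamma,K,\alpha$, with the following
property. Let $G$ have maximum degree at most $\Delta$ and a
$(\gamma,K)$-hub system, and let $H\geq2\ln(5n)/\ln\lambda$ be an integer.
Then there is a random $(\alpha,K',H)$-forecast $F$ such that, for every
walk $x_1,\ldots,x_{2H}$,
\[
 \PP(U\text{ is foreseen by }F)\geq\eta,
\]
where $U$ is uniform on $\{H+1,\ldots,2H\}$ and independent of $F$.
\end{proposition}

\begin{proof}
Set
\[
 \eta=\frac{\ln\lambda}{4\ln(2\Delta\lambda)},\qquad
 \varepsilon=\frac{\eta(1-\lambda^{-1})}{5K},\qquad
 K'=\frac{K}{\varepsilon(1-\lambda^{-2})}.
\]
There are finitely many walks and finitely many forecasts. By the minimax
theorem, it suffices to fix an arbitrary distribution of a walk
$X_1,\ldots,X_{2H}$, independent of $U$, and to find one forecast that
foresees $U$ with probability at least $\eta$.

\smallskip
\noindent\textbf{Step 1: Slowly varying weights.}
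Define
\[
 \pi(x)=\frac1H\sum_{t=1}^{2H}\PP(X_t=x),\qquad
 w(z)=\frac1n+\sum_{x\in V}\pi(x)(2\Delta)^{-\dist(x,z)},
\]
where vertices in other components contribute zero. The values of $\pi$ sum
to $2$, and at most $\Delta^i$ vertices are at distance $i$ from a given
vertex. Therefore
\begin{equation}\label{eq:weights}
 \sum_{z}w(z)\leq5,\qquad w(z)\geq\frac1n,\qquad
 w(z')\leq2\Delta\,w(z)\quad\text{for }z'\in B(z,1).
\end{equation}
Moreover,
\begin{equation}\label{eq:marginal}
 \PP(X_{U-j}=z)\leq\pi(z)\leq w(z)\qquad(0\leq j<H).
\end{equation}

\smallskip
\noindent\textbf{Step 2: Many record times.}
Put $\phi(t)=\ln w(X_t)+t\ln\lambda$, and call $u$ a \emph{record} if
$\phi(u)\geq\phi(t)$ for all $1\leq t\leq u$. The running maximum of $\phi$
increases only at records, and by \eqref{eq:weights} each increase is at
most $\ln(2\Delta\lambda)$. At time $H$ it is at most $\ln5+H\ln\lambda$,
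and at time $2H$ it is at least $-\ln n+2H\ln\lambda$. Between these times
it therefore gains at least
\[
 H\ln\lambda-\ln(5n)\geq\tfrac12H\ln\lambda .
\]
So every realization of the walk has at least $2\eta H$ records in
$\{H+1,\ldots,2H\}$, and $U$ is a record with probability at least $2\eta$.
When it is,
\begin{equation}\label{eq:record}
 w(X_{U-j})\leq\lambda^jw(X_U)\qquad(0\leq j<H).
\end{equation}

\smallskip
\noindent\textbf{Step 3: The forecast.}
For $0\leq j,a<H$, define
\begin{align*}
 M_j(z)&=\bigl\{y\in V:\ \PP(X_{U-j}=z,\ X_U=y)\geq\varepsilon\alpha^{-j}w(z)\bigr\},\\
 F_a(x)&=\bigcup_{j=0}^{a}\ \bigcup_{z\in L_{a-j}(x)}M_j(z).
\end{align*}
By \eqref{eq:marginal}, $|M_j(z)|\leq\alpha^j/\varepsilon$. Hence
\[
 |F_a(x)|\leq\frac K\varepsilon\sum_{j=0}^a\gamma^{a-j}\alpha^j\leq K'\alpha^a .
\]

\smallskip
\noindent\textbf{Step 4: Few records are missed.}
Suppose that $U$ is a record and is not foreseen. Write $y=X_U$, and choose
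$a$ with $y\notin F_a(X_{U-a})$. Applied to the walk
$X_{U-a},\ldots,X_U$, the hub property gives an index $0\leq j\leq a$ with
\[
 z=X_{U-j}\in L_{a-j}(X_{U-a})\cap L_j(y).
\]
By the definition of $F_a$ and by \eqref{eq:record}, the triple $(y,j,z)$
satisfies
\begin{equation}\label{eq:bad}
 z\in L_j(y),\qquad y\notin M_j(z),\qquad w(z)\leq\lambda^jw(y).
\end{equation}
For each fixed triple satisfying \eqref{eq:bad}, the event
$\{X_{U-j}=z,\ X_U=y\}$ has probability at most
$\varepsilon\alpha^{-j}\lambda^jw(y)$. For given $y$ and $j$ there are at most
$K\gamma^j$ choices of $z$. Since $\alpha=\gamma\lambda^2$, the probability
that $U$ is a record and is not foreseen is at most
\[
 \sum_{y\in V}\sum_{j\geq0}K\gamma^j\,\varepsilon\alpha^{-j}\lambda^jw(y)
 \leq\frac{5K\varepsilon}{1-\lambda^{-1}}=\eta .
\]
Together with Step~2, this shows that $U$ is foreseen with probability at
least $\eta$.
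\end{proof}

\section{Universal Accuracy Below the Threshold}\label{sec:main}

\subsection{The strategy}

The searcher repeatedly guesses a time and a vertex. Before that time, each
test asks whether the guessed vertex is on the forecast list of the
target's current position. Afterwards, a few tests confirm the guess. The
search stops only if all these answers are positive.

\begin{proposition}\label{prop:strategy}
Let $1\leq\gamma<\sigma$. There is a constant $c$, depending only on
$\Delta,\gamma,K,k,p$, with the following property. If $G$ has maximum
degree at most $\Delta$ and a $(\gamma,K)$-hub system, then for every
$0<\delta<1$ there is a strategy that outputs a ball of radius at most
$k\log_\rho(1/\delta)+c$. For every trajectory, its error probability is at
most $\delta$ and its expected number of tests is at most $(2n/\delta)^c$.
Its tests do not depend on the answers.
\end{proposition}

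\begin{proof}
Fix $\gamma<\alpha<\sigma$, and take $\lambda,K',\eta$ from
Proposition~\ref{prop:forecast}. Let $h$ be the least positive integer with
$kh\geq2\ln(5n)/\ln\lambda$ and $\rho^h\geq n$. Put
\[
 H=kh,\qquad A=1+\frac{\rho K'}{1-\alpha/\sigma},\qquad
 m=\Bigl\lceil\log_\rho\frac{A}{\eta\delta}\Bigr\rceil .
\]

\smallskip
\noindent\textbf{Step 1: One attempt.}
Divide time into consecutive attempts of $2H+km$ steps. Within an attempt,
number the times from $1$ and write $x_t$ for the position of the target.
Draw independently a forecast $F$ as in Proposition~\ref{prop:forecast}, a
uniform time $U\in\{H+1,\ldots,2H\}$, and a uniform vertex $y\in V$. At each
time $t$ divisible by $k$, test the set
\[
 \begin{cases}
 \{x\in V:\ y\in F_{U-t}(x)\},& U-H<t\leq U,\\
 B(y,t-U),& U<t\leq U+km,\\
 \varnothing,&\text{otherwise}.
 \end{cases}
\]
The first case gives exactly $h$ \emph{forecast tests}, and the second gives
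exactly $m$ \emph{confirmation tests}. If all these $h+m$ answers are
positive, stop at the last of them and output $B(y,km)$. Otherwise, go on
to the next attempt with fresh random choices.

Fix the trajectory. Given $F,U,y$, the attempt stops with probability
\begin{equation}\label{eq:stop}
 (1-p)^{h+m}\rho^{-\mu},
\end{equation}
where $\mu$ is the number of forecast and confirmation tests that miss the
target. Write $\kappa=(1-p)^{h+m}/n$.

\smallskip
\noindent\textbf{Step 2: Correct stops.}
If $U$ is foreseen and $y=x_U$, then all $h+m$ tests contain the target, and
so does the output. The attempt therefore stops correctly with probability
at least $\eta\kappa$.

\smallskip
\noindent\textbf{Step 3: Incorrect stops.}
Once the target lies in a confirmation test, it lies in all later ones and
in the output. An incorrect stop thus requires all $m$ confirmation tests
to miss.

Fix $F$ and $U$, and classify the vertices $y$ by the last forecast test
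that contains the target. If this test takes place at time $U-a$, then
$y\in F_a(x_{U-a})$, which leaves at most $K'\alpha^a$ choices of $y$. The
following $\lfloor a/k\rfloor$ forecast tests all miss. For the remaining
vertices $y$, all $h$ forecast tests miss. By \eqref{eq:stop} and
$\rho^{-\lfloor a/k\rfloor}\leq\rho\sigma^{-a}$, the probability of an
incorrect stop is at most
\[
 \kappa\rho^{-m}\Bigl(\sum_{a\geq0}K'\alpha^a\rho\,\sigma^{-a}+n\rho^{-h}\Bigr)
 \leq\kappa\rho^{-m}A\leq\delta\eta\kappa .
\]

\smallskip
\noindent\textbf{Step 4: Termination and accuracy.}
Both estimates hold for every attempt, given that it is reached. The
expected number of attempts is therefore at most $1/(\eta\kappa)$. In each
attempt an incorrect stop is at most $\delta$ times as likely as a correct
one, so the total error probability is at most $\delta$.

We have $h=O(\log(2n))$ and $m=\log_\rho(1/\delta)+O(1)$. The radius $km$ is
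thus as claimed. The expected number of tests is at most
$(2h+m)\,n\,(1-p)^{-h-m}/\eta$, which is at most $(2n/\delta)^c$ for a
suitable $c$.
\end{proof}

\subsection{The main theorem}

\begin{theorem}[Noise threshold]\label{thm:main}
Let $\cC$ be a class of graphs of bounded maximum degree, let $k\geq1$ and
$0<p<1/2$, and put
\[
 \boxed{p_c=\frac1{1+\br(\cC)^k}.}
\]
\begin{enumerate}
\item[(a)] If $p<p_c$, then $\cC$ is $p$-localizable. More precisely, there
is $c=c(\cC,k,p)$ such that, for all $G\in\cC$ and $0<\delta<1$, the target
can be located with error probability at most $\delta$ in a ball of radius
at most $k\log_\rho(1/\delta)+c$. The tests do not depend on the answers,
and their expected number is at most $(2n/\delta)^c$.
\item[(b)] If $p>p_c$, then $s^*_{p,\delta}(\cC)=\infty$ for every
$0<\delta<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $p<p_c$, choose $\br(\cC)<\beta<\gamma<\sigma$. For some $r$, no graph in
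$\cC$ has a $(\beta,r)$-refuge. By Proposition~\ref{prop:hubs}, all graphs
in $\cC$ have $(\gamma,K)$-hub systems with a common $K$, and
Proposition~\ref{prop:strategy} applies. Balls of bounded radius have
bounded size, which proves (a). Part (b) follows from
Proposition~\ref{prop:converse} with $\varepsilon<1-\delta$.
\end{proof}

\begin{corollary}[Duality]\label{cor:duality}
For a class $\cC$ of bounded degree, $\br(\cC)$ is the infimum of those
$\gamma\geq1$ for which all graphs in $\cC$ have $(\gamma,K)$-hub systems
with a common $K$.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:hubs} provides such systems for every
$\gamma>\br(\cC)$. If they existed for some $\gamma<\br(\cC)$, then
Propositions~\ref{prop:converse} and~\ref{prop:strategy} would contradict
each other for $k=1$ and $\gamma<\rho<\br(\cC)$.
\end{proof}

\begin{remark}[Other channels]
Suppose that a test assigns to each vertex an input of a discrete
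memoryless channel $W$ with finite alphabets and positive transition
probabilities. Let $\rho$ be the largest ratio $W(o\mid i)/W(o\mid i')$,
attained by an output $o$ and inputs $i,i'$. Lemma~\ref{lem:bayes} still
holds, because each likelihood factor can be normalized to lie in
$[1,\rho]$. In the strategy, use $i$ on the test set and $i'$ outside it,
and call the output $o$ positive. Then \eqref{eq:stop} holds with
$W(o\mid i)$ in place of $1-p$. So bounded accuracy is again achievable if
$\rho>\br(\cC)^k$ and impossible if $\rho<\br(\cC)^k$.
\end{remark}

\section{Thresholds of Specific Graph Classes}\label{sec:classes}

\subsection{Branching numbers}

By \eqref{eq:br-gr}, every class of growth rate one has branching number
one. This covers grids, cylinders, and tori of any fixed dimension. The
other entries of the table in the introduction follow from the next
theorem.

\begin{theorem}\label{thm:classes}
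\begin{enumerate}
\item[(a)] For $\Delta\geq3$, the class of all graphs of maximum degree at
most $\Delta$ has branching number $\Delta-1$.
\item[(b)] Every bounded-degree class excluding a fixed minor has branching
number $1$.
\item[(c)] The class of Cartesian products of two complete binary trees has
branching number $\sqrt2$.
\item[(d)] Every bounded-degree class $\cC$ of vertex-transitive graphs
satisfies $\br(\cC)=\gr(\cC)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The upper bound follows from \eqref{eq:br-gr}. For every $r$ there is a
$\Delta$-regular graph of girth greater than $2r$ \cite{ES}. In such a graph,
a uniformly random non-backtracking walk of length $r$ satisfies
\eqref{eq:spread} with $\beta=\Delta-1$. Hence $V$ is a
$(\Delta-1,r)$-refuge.

(b) Given a linear order on $V$, let $L_t(x)$ be the set of vertices $z$
joined to $x$ by a path of length at most $t$ on which $z$ is the least
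vertex. A least vertex of any walk satisfies the hub condition. Van den
Heuvel, Ossona de Mendez, Quiroz, Rabinovich, and Siebertz
\cite[Theorem~1.4]{HOQRS} show that a graph with no $K_q$ minor, $q\geq4$,
has an order with
\[
 |L_t(x)|\leq\binom{t+q-2}{q-2}(q-3)(2t+1).
\]
The order is constructed in their Lemmas~3.5 and~4.1 and does not depend
on $t$. The bound is polynomial in $t$, so Corollary~\ref{cor:duality}
applies with every $\gamma>1$.

(c) Let both trees have height $r$, and let $Y$ consist of the pairs in
which one coordinate is a leaf and the other is the root. From such a pair,
move the root coordinate down to a uniformly random leaf, and then move the
other coordinate up to the root. At each time $t\leq2r$, every vertex has
probability at most $2^{-\min\{t,r\}}\leq2^{-t/2}$. Thus $Y$ is a
$(\sqrt2,2r)$-refuge.

For the upper bound, define the level of a pair as the sum of its two
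depths. Let $L_t(x)$ consist of the vertices of $B(x,t)$ whose level is at
most that of $x$. A vertex of minimum level on a walk satisfies the hub
condition. A shortest path from $x$ to a vertex of $L_t(x)$ goes first up
and then down in each coordinate, and it has at most $t/2$ downward steps
in total. Hence $|L_t(x)|\leq(t+1)^42^{t/2}$, and
Corollary~\ref{cor:duality} applies with every $\gamma>\sqrt2$.

(d) Let $\br(\cC)<\beta<\gamma$, and choose $r$ such that no graph in $\cC$
has a $(\beta,r)$-refuge. Apply Step~1 of the proof of
Proposition~\ref{prop:hubs} with $Y=V$ and $H=r$. For one vertex $y$, it
gives a set $S(y)$ that satisfies \eqref{eq:cut} and meets every walk of
length $r$ from $y$. By transitivity, every vertex has such a set. Define
$L_t(x)$ from these sets by \eqref{eq:labels}. In Step~3 we can now shorten
a walk of any length from the front only. This shows that
$B(x,t)\subseteq L_t(x)$, so $|B(x,t)|\leq K\gamma^t$ throughout $\cC$. Thus
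$\gr(\cC)\leq\gamma$, and \eqref{eq:br-gr} completes the proof.
\end{proof}

The cube-connected cycles are the Cayley graphs of
$\mathbb Z_2\wr\mathbb Z_N$ in which a step either moves a cursor along the
cycle or flips the bit at the cursor. They are quotients of the
corresponding Cayley graph of the lamplighter group
$\mathbb Z_2\wr\mathbb Z$, and their balls of radius $r$ have the same size
as its balls when $N>2r+1$. That graph has growth rate $(1+\sqrt5)/2$
\cite{LPP}, so part (d) gives the value in the table.

\subsection{Accuracy on rectangles, cylinders, and tori}

The radius in Theorem~\ref{thm:main}(a) is asymptotically optimal already
on two-dimensional tori.

\begin{proposition}\label{prop:grids}
Fix $k$ and $0<p<1/2$, let $\delta\to0$, and put $R=k\log_\rho(1/\delta)$.
For the class of all tori $C_M\square C_N$,
\[
 s^*_{p,\delta}=(2+o(1))R^2 .
\]
For the class of all rectangles $P_M\square P_N$, and for that of all
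cylinders $P_M\square C_N$, the value of $s^*_{p,\delta}$ lies between
$(\frac12-o(1))R^2$ and $(2+o(1))R^2$.
\end{proposition}

\begin{proof}
In these graphs, a ball of radius $r$ has at most $2r^2+2r+1$ vertices.
Theorem~\ref{thm:main}(a) therefore gives the upper bounds.

For the lower bounds, fix $\ell\geq1$ and put $Q=2\ell^2+2\ell+1$. Let $j$ be
the largest integer with $\rho^{-1}(Q\sigma^\ell)^{-j-1}>\delta$. It is
positive for small $\delta$. The target starts at time $-j\ell$. In each
block of $\ell$ steps it travels to a uniformly random vertex within
distance $\ell$, staying still if it draws its current vertex.

For a test time $t$, put $u=\ell\lfloor t/\ell\rfloor-j\ell$. Given $\cF_u$,
each vertex of $B(X_u,j\ell)$ equals $X_t$ with probability at least
$Q^{-j-1}$, since the target can reach it in $j$ blocks and stay there
during the next one. As $t-u\leq(j+1)\ell$, Lemma~\ref{lem:bayes} shows that
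an output smaller than every ball of radius $j\ell$ is wrong with
probability greater than $\delta$. Hence
$s^*_{p,\delta}(G)\geq\min_x|B(x,j\ell)|$. This minimum is at least
$2(j\ell)^2$ on large tori, and at least $(j\ell)^2/2$ on large rectangles
and cylinders. Finally,
\[
 j\ell=(1+o(1))\,\frac{\ln(1/\delta)}{\ln\sigma+\ell^{-1}\ln Q},
 \qquad R=\frac{\ln(1/\delta)}{\ln\sigma},
\]
and $\ell^{-1}\ln Q$ can be made arbitrarily small.
\end{proof}

\section{Reacting Targets and the Stopping Rule}\label{sec:variants}

Call a target \emph{reacting} if each of its moves may depend on all tests,
answers, and random choices made so far. Such a target can learn the guess
in Proposition~\ref{prop:strategy} and avoid it. A searcher who guesses only
positions that have already been taken does not have this weakness.

\begin{proposition}\label{prop:reacting}
If $\cC$ has bounded degree and $p<1/(1+\gr(\cC)^k)$, then $\cC$ is
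$p$-localizable even against reacting targets.
\end{proposition}

\begin{proof}
Choose $\ell$ with $\theta=b(k\ell)\rho^{-\ell}\leq\delta/4$, and then $q$ with
$\theta^{q-1}n\leq\delta/2$. An attempt consists of $q$ blocks of $\ell$ tests.
At the start of block $i$, draw $y_i$ uniformly from $B(y_{i-1},k\ell)$, or
from $V$ if $i=1$. The $a$th test of the block is $B(y_i,ka)$. If all
answers of the attempt are positive, stop and output $B(y_q,k\ell)$. Its
size is at most $b(k\ell)$, independently of the graph.

Condition on everything before the attempt. Let $I_i$ be the probability
that the answers in the first $i$ blocks are all positive and the target
ends block $i$ inside $B(y_i,k\ell)$. Define $O_i$ in the same way with the
target outside. A target that ends a block outside was missed by all its
tests, so positive answers require $\ell$ flips. If $y_i$ is the position of
the target at the start of the block, then all its tests contain the
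target. Therefore $I_1\geq(1-p)^\ell/n$, $O_1\leq p^\ell$, and
\[
 I_{i+1}\geq\frac{(1-p)^\ell}{b(k\ell)}\,I_i,\qquad
 O_{i+1}\leq p^\ell(I_i+O_i).
\]
It follows that $O_{i+1}/I_{i+1}\leq\theta(1+O_i/I_i)$, and so
\[
 \frac{O_q}{I_q}\leq\theta^{q-1}n+\frac\theta{1-\theta}\leq\delta .
\]
Moreover, $I_q$ has a positive lower bound that does not depend on the
earlier history. Repeating the attempt thus terminates almost surely, with
error probability at most $\delta$.
\end{proof}

Whenever $\br(\cC)=\gr(\cC)$, the threshold of Theorem~\ref{thm:main} is
therefore also exact for reacting targets. This applies to grids, to
vertex-transitive classes, and to the class of all graphs of maximum degree
at most $\Delta$.

Finally, in Theorem~\ref{thm:main} one cannot in general prescribe the
stopping time or use subpolynomially many tests.

\begin{proposition}\label{prop:time}
Let $k=1$, and let $G$ be regular of degree at least three and of girth
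greater than $2g$. Every $(s,\frac12)$-successful strategy on $G$ makes at
least $(1-p)^{-g}/(16s)$ tests in expectation for some trajectory. If its
number of tests is fixed in advance, then $s\geq(1-p)^{-g}/2$.
\end{proposition}

\begin{proof}
Let the target follow a uniformly random non-backtracking walk from time
$-g$. Fix $t\geq1$. Condition on the searcher's random choices, and on the
walk and the answers up to time $t-g$. Every vertex then equals $X_t$ with
probability at most $2^{-g}$. There remain $e=\min\{g,t\}$ answers up to time
$t$. Each of the $2^e$ answer strings has probability at most $(1-p)^e$ for
any given walk, and it determines the output. The probability of a correct
stop at time $t$ is therefore at most
\[
 (2(1-p))^e\,s\,2^{-g}\leq s(1-p)^g .
\]
This proves the second claim. With $N=\lfloor(1-p)^{-g}/(4s)\rfloor$, it
also gives $\PP(\tau>N)\geq1/4$, which proves the first.
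\end{proof}

For every fixed degree $\Delta\geq3$ there are such graphs with
$g=\Omega(\log n)$ \cite{ES}. On them, for $k=1$ and $p<1/\Delta$, the
freedom to choose when to stop reduces the accuracy from a power of $n$ to
a constant.

\section{Conclusion and Open Problems}\label{sec:conclusion}

For a randomized searcher who chooses when to stop, and a trajectory that
does not depend on the search, we determined the noise threshold for bounded
accuracy on every class of graphs of bounded degree:
\[
 p_c=\frac1{1+\br(\cC)^k}.
\]
Above the threshold, a refuge keeps the position of the target uncertain
after every possible sequence of answers. Below it, minimum cuts yield
hubs, and hubs yield forecasts that the searcher can verify. In particular,
bounded accuracy survives every noise level $p<1/2$ and every speed on
grids, and on all bounded-degree graphs excluding a fixed minor.

Three questions remain. The first is what happens at $p=p_c$ when
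$\br(\cC)>1$. The second is the threshold for reacting targets, which by our
results lies between $1/(1+\gr(\cC)^k)$ and $1/(1+\br(\cC)^k)$. The third is
for which classes and noise levels bounded accuracy can be reached with
$O(\log n)$ tests. Proposition~\ref{prop:time} shows that this can fail
below $p_c$.

\end{document}
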